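# Second-order minimax estimation of the attractor space of cointegrated functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified functional principal component analysis (FPCA) of Seo (2020) has the same limit law for every admissible kernel and bandwidth. We determine how fast the risk of any estimator can approach the risk of that limit. The model is a Gaussian cointegrated functional time series with a fixed number $\varphi$ of stochastic trends and no deterministic terms, and its coefficients range over a ball in Seo's summability condition. In infinite dimension, the minimax excess of the normalized risk is asymptotic to an explicit constant times $T^{-2/3}$. Modified FPCA attains it with a nearly one-sided Bartlett window tuned to the ball. Symmetric Lipschitz windows with polynomial bandwidths lose at least an explicit factor. In any finite dimension of at least $2\varphi$, a nonlinear correction beats all the windows we consider. Finally, no estimator can keep the optimal rate and also improve on that rate when serial dependence is absent.

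## 1. Introduction

FPCA is the standard way to locate the stochastic trends of a cointegrated functional time series (FTS). Chang, Kim and Park (2016) showed that it estimates the projection $P^N$ onto the attractor space at rate $T$. Building on Phillips and Hansen (1990) and Harris (1997), Seo (2020) added kernel corrections that give the normalized error a centered mixed Gaussian limit $\mathrm G+\mathrm G^*$. In finite dimension, the first-order optimality of such limits is classical (Phillips, 1991; Saikkonen, 1991; Jeganathan, 1995). The limit involves neither the kernel nor the bandwidth, so it cannot rank the resulting estimators, and Seo leaves the choice of bandwidth open.

This paper finds the next term of the minimax risk. For Gaussian FTS in an infinite dimensional space, over a ball of radius $L$ in Seo's summability condition, we prove that

$$\inf_{\widehat\Pi}\ \sup\ T^2\,\mathbb E\|\widehat\Pi-P^N\|_2^2=2\mu\sigma^2+(6^{1/3}\kappa_++o(1))\,(L\sigma^2/T)^{2/3}.\tag{1.1}$$

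The infimum is over all estimators, $\sigma^2$ bounds the long run noise, and $\mu,\kappa_+$ are Brownian moments depending only on $\varphi$. Modified FPCA attains (1.1) once its symmetric window is replaced by one with far more lags than leads. Infinite dimensionality is essential: when $2\varphi\le\dim\mathcal H<\infty$, none of our windows is second-order minimax. We also give a lower bound for data-driven bandwidths. All these results extend to stronger summability conditions.

The closest work in cointegration concerns particular procedures. Xiao and Phillips (2002) expand Wald statistics to obtain bandwidth rules. Kejriwal and Perron (2008) justify information criteria for leads and lags, and Hayakawa and Kurozumi (2008) show that leads can be dropped under Granger noncausality, which we do not assume. We know of no earlier second-order lower bound over all estimators, even for a scalar cointegrating regression.

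Our criterion comes from Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006). In their models the second-order term reflects the estimation of a whole function, and adaptation is possible (Dalalyan, 2007). Here it reflects one linear functional, a one-sided long run covariance. The least favorable prior follows the idea of Pinsker (1980), with concentration supplied by the dimension of the function space.

Section 2 sets out the model, Section 3 expands the risk of modified FPCA, and Section 4 gives the lower bounds. Section 5 concludes. Proofs are in the Appendix.

We use the following notation. $\mathcal H$ is a real separable Hilbert space, and $ab^*$ is the operator $z\mapsto\langle b,z\rangle a$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. A dagger denotes the Moore–Penrose inverse, and $\operatorname{sym}Z=Z+Z^*$. The symbols $\sum_+$ and $\sum_-$ denote sums over $j\ge0$ and $j<0$. Constants $c,C>0$ may change from line to line.

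## 2. Gaussian cointegrated FTS and the regret

We observe

$$X_t=\Phi(1)\sum_{i=1}^t\varepsilon_i+\eta_t,\qquad \eta_t=\sum_{j\ge0}\widetilde\Phi_j\varepsilon_{t-j},\qquad t=0,\dots,T.$$

Let $P^N$ be the projection onto $\mathcal H^N=\operatorname{ran}\Phi(1)$, and let $P^S=I-P^N$ have range $\mathcal H^S$. Let $\Omega$ be the long run covariance of $P^N\Delta X_t+P^SX_t$. Put $\Omega^{ij}=P^i\Omega P^j$ and $\Omega^{S.N}=\Omega^{SS}-\Omega^{SN}(\Omega^{NN})^\dagger\Omega^{NS}$.

Fix $1\le\varphi<\dim\mathcal H$, $s\ge1$, $L>0$, $\sigma>0$ and $K\ge\varphi+\sigma+1$. The class $\mathcal P_s(L)$ consists of the models satisfying the following assumption.

**Assumption M.**

1. The $\varepsilon_t$ are iid $N(0,\Sigma)$, where $\Sigma$ is positive definite, $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le K$.
2. $\operatorname{rank}\Phi(1)=\varphi$, $\|\Phi(1)\|\le K$, $\|\widetilde\Phi_0\|\le K$ and $\sum_{j\ge1}j^s\|\widetilde\Phi_j\|\le L$.
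3. $\Omega$ is positive definite, $\Omega^{NN}\ge P^N$ and $\operatorname{tr}\Omega^{S.N}\le\sigma^2$.

The case $s=1$ is Seo's summability condition. The subclass $\mathcal P_s(0)$ has $\widetilde\Phi_j=0$ for $j\ge1$.

We introduce coordinates for the trends. Write $\Omega^{NN}=AA^*$ with $A:\mathbb R^\varphi\to\mathcal H$, so that $\|A\|\le K$ and $\|A^\dagger\|\le1$. The vectors $e_t=A^\dagger\Phi(1)\varepsilon_t$ are iid $N(0,I)$. With $R=\mathbb E\varepsilon_te_t'$ we have $\|R\|\le1$, and $\xi_t=\varepsilon_t-Re_t$ is independent of $(e_t)$. Set

$$w_t=\sum_{i=1}^te_i,\quad n_t=A^\dagger\eta_t,\quad x_t=w_t+n_t,\quad d_t=\Delta x_t=e_t+\Delta n_t,\quad y_t=P^SX_t,$$

so that $X_t=Ax_t+y_t$. With $\widetilde\Phi(1)=\sum_j\widetilde\Phi_j$, also set

$$B=P^S\widetilde\Phi(1)R,\qquad u_t=y_t-Bd_t,\qquad v_t=P^S\widetilde\Phi(1)\xi_t .$$

The $v_t$ are iid $N(0,\Omega^{S.N})$.

For a standard Brownian motion $W$ in $\mathbb R^\varphi$, define

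$$M=\int_0^1WW',\quad J=\int_0^1dW\,W',\quad N_+=(I+J)M^{-1},\quad N_-=JM^{-1},$$

and let $\mu=\mathbb E\operatorname{tr}M^{-1}$ and $\kappa_\pm=\mathbb E\|N_\pm\|_2^2$. These constants are positive and finite. The limit in Theorem 3.2 of Seo (2020) has

$$\mathbb E\|\mathrm G+\mathrm G^*\|_2^2=2\operatorname{tr}\Omega^{S.N}\;\mathbb E\operatorname{tr}(A^{\dagger*}M^{-1}A^\dagger)\le2\mu\sigma^2.\tag{2.1}$$

An *estimator* is any measurable Hilbert–Schmidt valued function of the data. Its *regret* is

$$\mathcal R_T(\widehat\Pi)=T^2\,\mathbb E\|\widehat\Pi-P^N\|_2^2-\mathbb E\|\mathrm G+\mathrm G^*\|_2^2 .$$

## 3. Modified FPCA with a general window

### 3.1 The estimator

A *window* is a deterministic sequence $k=(k_j)_{j\in\mathbb Z}$ depending on $T$. For two series let

$$[U,V]_j=\frac1T\sum_{t:\ 1\le t,\,t-j\le T}U_tV_{t-j}^*,\qquad [U,V]_\pm=\sum\nolimits_\pm k_j[U,V]_j .$$

Write $[U,V]=[U,V]_0$ and $[U,V]_\bullet=[U,V]_++[U,V]_-$. Let $\widehat P$ project onto the $\varphi$ leading eigenvectors of $[X,X]$, let $\widehat Q=I-\widehat P$, and put

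$$\widehat B=\widehat Q[X,\Delta X]_\bullet\widehat P\,\big(\widehat P[\Delta X,\Delta X]_\bullet\widehat P\big)^\dagger,\qquad \widehat\Upsilon^*=\big(\widehat Q[X,\Delta X]_+-\widehat B[\Delta X,\Delta X]_+\big)\widehat P .$$

The estimator $\widehat\Pi_k$ is the projection onto the $\varphi$ leading eigenvectors of

$$[X-\widehat B\Delta X,\ X-\widehat B\Delta X]-\widehat\Upsilon-\widehat\Upsilon^*.\tag{3.1}$$

The choice $k_j=\mathrm k(|j|/h)$ gives Seo's estimator. (Seo's regularized inverse agrees with ours outside an event that is negligible in the sense of Appendix A.) Define

$$\lambda=\sup_{j\ge1}\frac{|1-k_j|}{j^s},\qquad \omega=\sup_{j\in\mathbb Z}\frac{|k_j-k_{j-1}|}{(1+|j|)^s},\qquad \nu_\pm=\frac1T\sum\nolimits_\pm k_j^2 .$$

**Assumption K.** For some $h$ with $T^c\le h\le T^{1-c}$, we have $k_0=1$, $k_j=0$ for $|j|>Ch$, $\sum_j|k_j-k_{j-1}|\le C$ and $\lambda+\omega\le Ch^{-s}$.

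When $s=1$, this covers every compactly supported Lipschitz kernel with $\mathrm k(0)=1$ and every bandwidth in the stated range.

### 3.2 Expansion of the risk

Let $c_j=\mathbb Eu_td_{t-j}'$ and $b_\pm=\sum_\pm(1-k_j)c_j$. Put

$$\delta=h^{-s}+(h/T)^{1/2},\qquad r_T=\delta^3+\delta T^{-1/2}=o(\delta^2).$$

**Theorem 3.1.** *Under Assumption K, uniformly over $\mathcal P_s(L)$,*

$$\mathcal R_T(\widehat\Pi_k)=2\,\mathbb E\|(b_+N_++b_-N_-)A^\dagger\|_2^2+2\operatorname{tr}\Omega^{S.N}\big(\nu_+\mathbb E\|N_+A^\dagger\|_2^2+\nu_-\mathbb E\|N_-A^\dagger\|_2^2\big)+O(r_T).$$

**Corollary 3.1.** *Suppose that Assumption K holds and $2\varphi\le\dim\mathcal H\le\infty$. Then*

$$\sup_{\mathcal P_s(L)}\mathcal R_T(\widehat\Pi_k)\ge(2+o(1))\big\{\kappa_+L^2\lambda^2+\sigma^2(\kappa_+\nu_++\kappa_-\nu_-)\big\},\tag{3.2}$$

*with equality if $\omega=o(h^{-s})$.*

**Remark 3.1.** Leads ($j<0$) contribute variance to (3.2) but no bias. Future trend innovations are independent of $u_t$, so at the leads $c_j$ is a first difference. A short tapered window therefore captures the sum of these terms, even when the stationary component feeds back into $\Delta x_t$.

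## 4. How far modified FPCA can be improved

Define

$$a_s=\frac{s}{(s+1)(2s+1)},\qquad h_*=\Big(\frac{L^2T}{a_s\sigma^2}\Big)^{1/(2s+1)},\qquad \rho_T=\frac{2s}{s+1}\,\frac{\kappa_+\sigma^2h_*}{T}.$$

With $\ell=\lceil h_*/\log T\rceil$, consider the window

$$k_j^*=\begin{cases}\big(1-\{(j-\ell)_+/h_*\}^s\big)_+,&j\ge0,\\ \min\{1,(2-|j|/\ell)_+\},&j<0.\end{cases}\tag{4.1}$$

It is flat near the origin, as in Politis and Romano (1995).

### 4.1 The exact bound in infinite dimension

**Theorem 4.1.** *If $\dim\mathcal H=\infty$, then*

$$\inf_{\widehat\Pi}\sup_{\mathcal P_s(L)}\mathcal R_T(\widehat\Pi)\ \sim\ \sup_{\mathcal P_s(L)}\mathcal R_T(\widehat\Pi_{k^*})\ \sim\ \rho_T,$$

*and*

$$\inf_{\widehat\Pi}\sup_{\mathcal P_s(L)}T^2\,\mathbb E\|\widehat\Pi-P^N\|_2^2=2\mu\sigma^2+(1+o(1))\rho_T .$$

For $s=1$ this is (1.1), and the optimal bandwidth is $h_*=(6L^2T/\sigma^2)^{1/3}$.

**Corollary 4.1.** *Under the conditions of Corollary 3.1,*

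$$\liminf_{T\to\infty}\rho_T^{-1}\sup_{\mathcal P_s(L)}\mathcal R_T(\widehat\Pi_k)\ge1 .$$

*If $k_{-j}=k_j$ for all $j$, as in Seo's estimator, the right side can be replaced by $(1+\kappa_-/\kappa_+)^{2s/(2s+1)}>1$.*

**Remark 4.1.** Let $s=1$. The Parzen kernel used in Seo's simulations has $\lambda\sim3/(2h)$, $\nu_\pm\sim151h/(560T)$ and $\omega=O(h^{-2})$. By Corollary 3.1, its maximal regret at the best bandwidth is asymptotic to

$$\Big\{\frac{1359}{1120}\Big(1+\frac{\kappa_-}{\kappa_+}\Big)\Big\}^{2/3}\rho_T .$$

For illustration, when $\varphi=1$ the variable $N_-$ has the Dickey–Fuller coefficient law, and numerically $\kappa_-\approx13.3$ and $\kappa_+\approx24.4$. Symmetry then raises the second-order term by at least about 34%, and the Parzen window raises it by about 52%.

**Remark 4.2.** Knowledge of $\varphi$ is not needed, since $k^*$ does not depend on it. Let $\hat\varphi$ count the eigenvalues of $[X,X]$ above $\sqrt T$. The decomposition of $[X,X]$ in Claim 1 of Appendix B and Weyl's inequality show that $\mathbb P(\hat\varphi\ne\varphi)$ decays faster than every power of $T$, uniformly over the class. The loss is at most $T+\varphi$, so using $\hat\varphi$ leaves Theorem 3.1 unchanged.

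### 4.2 The finite dimensional case

**Theorem 4.2.** *If $2\varphi\le\dim\mathcal H<\infty$, there is an estimator $\widetilde\Pi$ with*

$$\limsup_{T\to\infty}\rho_T^{-1}\sup_{\mathcal P_s(L)}\mathcal R_T(\widetilde\Pi)<1 .$$

Thus, for $\dim\mathcal H\ge2\varphi$, some window satisfying Assumption K is second-order minimax if and only if $\mathcal H$ is infinite dimensional. The construction adapts the idea of Sacks and Strawderman (1982): two bandwidths are compared, and a correction is made when their discrepancy is too large to be bias.

### 4.3 Data-driven bandwidths

The window $k^*$ depends on $s$ and $L/\sigma$. Seo mentions the plug-in rule of Rice and Shang (2017) as a possible way of choosing $h$. The next result limits all such rules.

**Theorem 4.3.** *Let $\varphi<\dim\mathcal H\le\infty$ and $\gamma=2s/(2s+1)$. For any sequence of estimators, let $\mathcal R_T^0$ and $\mathcal R_T^L$ be its maximal regrets over $\mathcal P_s(0)$ and $\mathcal P_s(L)$.*

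1. *If $\mathcal R_T^L\le CT^{-\gamma}$ for large $T$, then $\liminf T^\gamma\mathcal R_T^0>0$.*
2. *If $\mathcal R_T^0\le T^{-\gamma-c}$ for some $c>0$ and large $T$, then $\liminf(T/\log T)^\gamma\mathcal R_T^L>0$.*

Since $\mathcal P_s(0)$ does not depend on $s$, no estimator attains the optimal rate for two different values of $s$.

## 5. Concluding remarks

In the Gaussian functional model, changing the window exhausts the possible worst-case improvement of modified FPCA to second order. The results take $\varphi$ fixed and exclude deterministic terms, and they concern estimation rather than Seo's tests. In finite dimension Theorems 3.1 and 4.3 give the minimax rate, but we have not determined the constant. We have also not shown that the logarithm in Theorem 4.3 is attainable.

# Mathematical Appendix

## A. Preliminaries

All bounds are uniform over $\mathcal P_s(L)$. Write $Z=O_L(a)$ if, for every $p$, $\mathbb E\|Z\|_2^p\le C_pa^p$ for $T\ge T_p$. An event is *negligible* if its probability is $O(T^{-p})$ for every $p$. Write $Z=O_*(a)$ if $Z$ equals an $O_L(a)$ variable outside a negligible event. These orders add and multiply as usual, and an $O_*(T^{-c})$ variable exceeds a fixed constant only on a negligible event.

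A process $U_t=\sum_{i\ge0}\Psi_i\varepsilon_{t-i}$ is called *linear* if $\sum_i\|\Psi_i\|\le C$. The processes $e,n,d,y,u,v,\eta,\Delta X$ are linear. Since $\sum_jj\|\widetilde\Phi_j\|\le L$, the Beveridge–Nelson decomposition of $y_t$ gives

$$u_t=v_t+\Delta z_t\quad\text{with $z$ linear.}\tag{A.1}$$

Enlarge the probability space so that $w_t=\sqrt T\,W(t/T)$, with $\mathcal E=\sigma(W,(e_t)_{t\in\mathbb Z})$ independent of $(\xi_t)$. Let $M_T=T^{-1}[w,w]$ and $\bar w_t=w_t1\{1\le t\le T\}$. Put

$$\hat\gamma=T^{-1}[\xi,w]M_T^{-1},\qquad\tilde\varepsilon_t=\varepsilon_t-\hat\gamma\bar w_t,\qquad\mathcal G=\mathcal E\vee\sigma(\tilde\varepsilon_t:t\in\mathbb Z).$$

Given $\mathcal E$, the Gaussian regression coefficient $\hat\gamma$ is centered and independent of the residuals. Hence

$$G_T:=[v,w]M_T^{-1}=TP^S\widetilde\Phi(1)\hat\gamma\quad\text{satisfies}\quad\mathbb E(G_T\mid\mathcal G)=0,\tag{A.2}$$

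and $v_t-G_T\bar w_t/T$ is $\mathcal G$-measurable.

Write $Z\in\mathcal G(a)$ if $Z$ is a $\mathcal G$-measurable variable plus $O_*(a)$. If $Z_i\in\mathcal G(a_i)$ and $Z_i=O_*(b_i)$ with $a_i\le Cb_i$, then $Z_1Z_2\in\mathcal G(a_1b_2+a_2b_1)$.

**Lemma A.1.** *We have $M_T-M=O_L(T^{-1})$ and $[e,w]=I+J+O_L(T^{-1/2})$. Both $M_T^{-1}$ and $M^{-1}$ are $O_L(1)$.*

*Proof.* The first two claims follow from Itô's formula and the Burkholder inequality, since

$$M_T-M=\int_0^1\Big(r-\frac{\lfloor Tr\rfloor}T\Big)d(WW'),\qquad[e,w]=[e,e]+\int_0^1dW(r)\,W\Big(\frac{\lfloor Tr\rfloor}T\Big)'.$$

The $i$th eigenvalue of the matrix $T^{-2}(\min(t,t'))_{t,t'\le T}$ is $\{2T\sin\frac{(2i-1)\pi}{4T+2}\}^{-2}\ge(\pi i)^{-2}$. So for each $m\le T$, $M_T$ dominates $(\pi m)^{-2}$ times a standard Wishart matrix with $m$ degrees of freedom. The Karhunen–Loève expansion gives the same for $M$. The inverse Wishart matrix has a finite $p$th moment once $m$ is large enough. ∎

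**Lemma A.2.** *Let $U,V$ be linear and let Assumption K hold. Uniformly in $j$:*

*(a) $[U,V]_\pm=\mathbb E[U,V]_\pm+O_L(\sqrt{h/T})=O_L(1)$.*

*(b) $T^{-1}\sum_{t\in\mathcal I}U_{t+j}w_t'=O_L(1)$ for intervals $\mathcal I\subset[1,T]$. Also $[w,V]_\pm=O_L(h)$ and $[w,\Delta V]_\pm=O_L(\sqrt h)$.*

*(c) Each of $[U,V]_j$, $[\Delta U,w]$, $[\Delta U,V]_\pm$ and $[U,\Delta V]_\pm$ equals its bounded mean plus $O_L(T^{-1/2})$, and lies in $\mathcal G(r_T)$. Also $[U,V]_\pm\in\mathcal G(h/T)$.*

*(d) For bounded sequences $a,\tilde a$ supported in $[-Ch,Ch]$, let $f_t(a)=\sum_ja_je_{t-j}1\{1\le t-j\le T\}$. Then*

$$T^{-2}\sum_{t=1}^Tf_t(a)f_t(\tilde a)'=T^{-1}\sum_ja_j\tilde a_j\,I+O_L((h/T)^{3/2}).$$

*This remains true without the indicator and with $t=0$ included.*

*Proof.* For a finite real array $(a_{tt'})$, Wick's formula bounds the second moment of the sum below by $2(\operatorname{tr}\Sigma)^2\sum a_{tt'}^2$. All $L^p$ norms of a vector valued Gaussian chaos of degree two are equivalent (Ledoux and Talagrand, 1991, Section 3.2). Hence

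$$\sum_{t,t'}a_{tt'}(\varepsilon_t\varepsilon_{t'}^*-\mathbb E\varepsilon_t\varepsilon_{t'}^*)=O_L\Big(\big(\textstyle\sum a_{tt'}^2\big)^{1/2}\Big).\tag{A.3}$$

By Minkowski's inequality it suffices to treat shifts of $\varepsilon$ in place of $U$ and $V$. The arrays for $[U,V]_j$, for $[U,V]_\pm$ and for the first sum in (b) have $O(T)$, $O(hT)$ and $O(T^2)$ entries of size $O(1/T)$, and $O(T)$ of these are diagonal. This gives (a), the first two bounds in (b), and the mean and fluctuation of $[U,V]_j$.

Let $k^\pm$ be $k$ restricted to the corresponding half-line. Summation by parts gives

$$[U,\Delta V]_\pm=\sum_j(k_j^\pm-k_{j-1}^\pm)[U,V]_j+\frac1T\sum_{t=1}^TU_t\big(k^\pm_{t-T-1}V_T-k^\pm_{t-1}V_0\big)^*.\tag{A.4}$$

The last term is $O_L(\sqrt h/T)$, and $\sqrt h/T\le r_T$. With $w$ in place of $U$, the two terms are $O_L(1)$ and $O_L(h/\sqrt T)$. This completes (b).

By (b) and Lemma A.1, $\hat\gamma=O_L(1/T)$. For an interval $\mathcal I$ of length at most $T$, replacing $\varepsilon$ by $\tilde\varepsilon$ changes $T^{-1}\sum_{\mathcal I}\varepsilon_t\varepsilon_{t-j}^*$ by

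$$T^{-1}\sum_{\mathcal I}\big(\hat\gamma\bar w_t\bar w_{t-j}'\hat\gamma^*-\hat\gamma\bar w_t\varepsilon_{t-j}^*-\varepsilon_t\bar w_{t-j}'\hat\gamma^*\big)=O_L(1/T).$$

So $[U,V]_j$ is within $O_L(1/T)$ of a $\mathcal G$-measurable variable. Summing over $j$, and using (A.4) and its adjoint analogue, proves (c) except for

$$[\Delta U,w]=T^{-1}U_Tw_T'-T^{-1}\sum_tU_{t-1}e_t'.$$

The second term here has been treated. The first is $O_L(T^{-1/2})$, and the replacement changes it by $O_L(1/T)$ because it changes $U_T$ by $O_L(T^{-1/2})$.

In (d) the array is $T^{-2}$ times a product of two band matrices. One has operator norm $O(h)$ and the other has Frobenius norm $O(\sqrt{hT})$. The trace of the array is $T^{-1}\sum a_j\tilde a_j+O(h^2/T^2)$. Now apply (A.3). ∎

**Lemma A.3.** *Let $g_j=\mathbb Ed_td_{t-j}'$. Then $\sum_jc_j=0$, $\sum_jg_j=I$ and $\sum_j(1+|j|)^s(\|c_j\|+\|g_j\|)\le C$. Under Assumption K,*

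$$b_+=\sum_{j\ge1}(1-k_j)P^S\widetilde\Phi_jR+O(\omega),\qquad b_-=O(\omega),\qquad\sum\nolimits_\pm(1-k_j)g_j=O(h^{-s}).$$

*The $O(\omega)$ terms vanish if $n_t\equiv0$.*

*Proof.* The two sums are long run covariances, and their values follow from (A.1) and $d=e+\Delta n$.

Let $U\in\{u,d\}$ have coefficients $\Psi_i$, so that $\sum_i(1+i)^s\|\Psi_i\|\le C$. Then $q_j=\mathbb EU_tn_{t-j}'$ satisfies $\sum_j(1+|j|)^s\|q_j\|\le C$, and

$$\mathbb EU_td_{t-j}'=\Psi_jR\,1\{j\ge0\}+q_j-q_{j+1}.$$

Since $k_0=1$, the sums $\sum_\pm(1-k_j)(q_j-q_{j+1})$ equal $\sum(k_{j-1}-k_j)q_j$, taken over $j\ge1$ and $j\le0$ respectively. Both are $O(\omega)$. Also $\sum_+(1-k_j)\Psi_j=O(\lambda)$.

For $U=u$ and $j\ge1$ we have $\Psi_j=P^S\widetilde\Phi_j-BA^\dagger(\widetilde\Phi_j-\widetilde\Phi_{j-1})$. The differenced part contributes $O(\omega)$ by another summation by parts. ∎

## B. Mathematical proofs

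Throughout, $P=P^N$ and $Q=P^S$.

### B.1 Preliminary results

Let $S=T^{-1}[x,x]$ and $C_0=TASA^*$. By Lemmas A.1 and A.2, $S=M_T+O_L(1/T)$ and $S^{-1}=M_T^{-1}+O_*(1/T)$.

**Lemma B.1.** *Let $Z=O_*(1)$ be self-adjoint, and let $\Pi$ project onto the $\varphi$ leading eigenvectors of $C_0+Z$. Then*

$$T(\Pi-P)=\operatorname{sym}(QZA^{\dagger*}S^{-1}A^\dagger)+O_*(1/T).$$

*Proof.* We have $C_0^\dagger=T^{-1}A^{\dagger*}S^{-1}A^\dagger=O_*(1/T)$. The Davis–Kahan bound $\|\Pi-P\|_2\le C\|Z\|_2\|C_0^\dagger\|$ gives $\Pi-P=O_*(1/T)$.

Since $\Pi$ commutes with $C_0+Z$ and $QC_0=0$, we have $Q\Pi C_0=QZ\Pi-Q\Pi Z$. Multiplying by $C_0^\dagger$ gives $Q\Pi P=QZC_0^\dagger+O_*(T^{-2})$. The diagonal blocks of $\Pi-P$ are $Q(\Pi-P)^2Q$ and $-P(\Pi-P)^2P$, which are $O_*(T^{-2})$. ∎

The lower bounds use one family of models. Fix an isometry $\iota:\mathbb R^\varphi\to\mathcal H$ with range $\mathcal H_0$. Let $v_t^\circ$ be iid $N(0,V)$ in $\mathcal H_0^\perp$, independent of $(e_t)$, with $V$ positive definite on $\mathcal H_0^\perp$ and $\operatorname{tr}V\le\sigma^2$. For operators $\beta,\pi_j:\mathbb R^\varphi\to\mathcal H_0^\perp$, let

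$$X_t=(\iota+\beta)w_t+\sum_{j\ge0}\pi_je_{t-j}+v_t^\circ.\tag{B.1}$$

**Lemma B.2.** *The model (B.1) belongs to $\mathcal P_s(L)$ if $\|\beta\|\le1$, $\|\pi_0\|\le1$ and $\sum_jj^s\|\pi_j\|\le L$. This includes the case $L=0$.*

*Proof.* Take $\varepsilon_t=\iota e_t+v_t^\circ/\sigma$ and

$$\Phi(1)=(\iota+\beta)\iota^*,\qquad\widetilde\Phi_0=\sigma(I-\iota\iota^*)+\pi_0\iota^*,\qquad\widetilde\Phi_j=\pi_j\iota^*\quad(j\ge1).$$

Parts 1 and 2 of Assumption M are immediate. We have $A=\iota+\beta$, so $A^*A\ge I$, and $\Omega^{S.N}=QVQ$.

Finally $\Omega=\Psi\Sigma\Psi^*$ with $\Psi=\Phi(1)+Q\widetilde\Phi(1)$. This operator is onto, because $\Psi\mathcal H_0^\perp=Q\mathcal H_0^\perp=\mathcal H^S$ and $P\Psi\mathcal H_0=\mathcal H^N$. Hence $\Omega$ is positive definite. ∎

### B.2 Proofs of the results in Section 3

**Proof of Theorem 3.1.** Define $F=[y,x]S^{-1}=O_*(1)$, $\hat y_t=y_t-Fx_t/T$, and

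$$\hat J=[d,d]_\bullet^{-1}\big([d,x]-[d,d]_+\big),\qquad D=\big([y,x]-[\hat y,d]_+-[\hat y,d]_\bullet\hat J\big)S^{-1}.$$

Thus $D/T$ is the fully modified regression coefficient of $y$ on $x$. Lemmas A.2(a) and A.3 give

$$[d,d]_\pm=\sum\nolimits_\pm g_j+O_L(\delta),\qquad[d,d]_\bullet=I+O_L(\delta),\tag{B.2}$$

so the inverse exists outside a negligible event. We establish three claims.

*Claim 1:* $T(\widehat\Pi_k-P)=\operatorname{sym}(DA^\dagger)+O_*(1/T)$.

*Claim 2:* $D-G_T=\Xi_0+O_*(T^{-1/2}+\delta^2)$, where

$$\Xi_0=(b_+-[v,e]_+)N_++(b_--[v,e]_-)N_-=O_L(\delta).$$

*Claim 3:* $D-G_T\in\mathcal G(r_T)$.

Together they give a $\mathcal G$-measurable $\Xi:\mathbb R^\varphi\to\mathcal H^S$ with

$$T(\widehat\Pi_k-P)=\operatorname{sym}\{(G_T+\Xi)A^\dagger\}+O_*(r_T),\qquad\Xi=\Xi_0+O_*(T^{-1/2}+\delta^2).\tag{B.3}$$

We may replace $\Xi$ by $\Xi1\{\|\Xi\|_2\le1\}$. All variables in (B.3) then have polynomially bounded moments, so negligible events can be ignored in expectations. By (A.2) the cross term between $G_T$ and $\Xi$ vanishes. Therefore

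$$T^2\mathbb E\|\widehat\Pi_k-P\|_2^2=2\mathbb E\|G_TA^\dagger\|_2^2+2\mathbb E\|\Xi_0A^\dagger\|_2^2+O(r_T).$$

Condition on $\mathcal E$. The first term equals $2\operatorname{tr}\Omega^{S.N}\,\mathbb E\operatorname{tr}(A^{\dagger*}M_T^{-1}A^\dagger)$, which is $\mathbb E\|\mathrm G+\mathrm G^*\|_2^2+O(1/T)$ by Lemma A.1. In the second, $[v,e]_\pm=T^{-1}\sum_tv_tf_t(k^\pm)'$ is conditionally centered. Lemma A.2(d) gives its conditional variance, and there is no leading cross term because $k^+$ and $k^-$ have disjoint supports. This yields the theorem.

*Proof of Claim 1.* We have $[X,X]=C_0+Z$ with $Z=\operatorname{sym}([y,x]A^*)+[y,y]=O_L(1)$. By Lemma B.1, $\widehat P=P+T^{-1}\operatorname{sym}(FA^\dagger)+O_*(T^{-2})$. Hence

$$\widehat QX_t=\hat y_t+R_1y_t+R_2x_t,\qquad\widehat P\Delta X_t=Ad_t+R_3\Delta X_t,$$

where $R_1,R_3=O_*(1/T)$ and $R_2=O_*(T^{-2})$ do not depend on $t$.

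By Lemma A.2, $[x,\Delta X]_\pm=O_L(h)$, while $[y,\Delta X]_\pm$, $[\hat y,\Delta X]_\pm$ and $[\Delta X,\Delta X]_\pm$ are $O_*(1)$. Let $\doteq$ denote equality up to $O_*(1/T)$. Then

$$\widehat Q[X,\Delta X]_\pm\widehat P\doteq[\hat y,d]_\pm A^*,\qquad\widehat P[\Delta X,\Delta X]_\pm\widehat P\doteq A[d,d]_\pm A^*.$$

Outside a negligible event, $\widehat PA\doteq A$ maps $\mathbb R^\varphi$ bijectively onto $\operatorname{ran}\widehat P$. Inverting in these coordinates and using (B.2) gives $(\widehat P[\Delta X,\Delta X]_\bullet\widehat P)^\dagger\doteq A^{\dagger*}[d,d]_\bullet^{-1}A^\dagger$. With $B_0=[\hat y,d]_\bullet[d,d]_\bullet^{-1}=O_*(1)$, it follows that

$$\widehat B\doteq B_0A^\dagger,\qquad\widehat\Upsilon^*\doteq([\hat y,d]_+-B_0[d,d]_+)A^*.$$

Both right sides map $\mathcal H^N$ into $\mathcal H^S$ and vanish on $\mathcal H^S$. Since $[\Delta X,X]=O_L(1)$, the operator (3.1) is $C_0+Z'$ with $Z'=O_*(1)$ and

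$$QZ'P\doteq\big([y,x]-B_0[d,x]-[\hat y,d]_++B_0[d,d]_+\big)A^*=DSA^*.$$

A second application of Lemma B.1 proves the claim.

*Proof of Claim 2.* Substitute $y=u+Bd$ in $D$. The terms containing $B$ cancel by the definition of $\hat J$. With $\hat u_t=u_t-Fx_t/T$, this leaves

$$DS=[u,x]-[\hat u,d]_+-[\hat u,d]_\bullet\hat J.\tag{B.4}$$

By (A.1),

$$\begin{aligned}[u,x]-[v,w]&=[\Delta z,w]+[u,n],\\ [d,x]-[e,w]&=[\Delta n,w]+[d,n],\\ [u,d]_\pm-[v,e]_\pm&=[v,\Delta n]_\pm+[\Delta z,d]_\pm.\end{aligned}\tag{B.5}$$

Lemma A.2(c) applies to every term on the right.

Since $x_t=n_0+\sum_{i=1}^td_i$, the summability in Lemma A.3 shows that the means of $[u,x]$, $[d,x]$ and $[u,d]_\pm$ are $\sum_+c_j$, $\sum_+g_j$ and $\sum_\pm k_jc_j$, up to $O(1/T)$. Using also $\sum_jc_j=0$ and $F[x,d]_\pm/T=O_*(h/T)$, we obtain, up to $O_*(T^{-1/2}+\delta^2)$,

$$[u,x]-[\hat u,d]_+=[v,w]+b_+-[v,e]_+,\qquad-[\hat u,d]_\bullet=b_++b_--[v,e]_\bullet .$$

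In particular $[\hat u,d]_\bullet=O_*(\delta)$. Likewise $[d,x]=J+\sum_+g_j+O_L(T^{-1/2})$, so $\hat J=J+O_*(\delta)$ by (B.2). Inserting these relations in (B.4) proves the claim.

*Proof of Claim 3.* The three expressions in (B.5) lie in $\mathcal G(r_T)$. Hence so do $[d,x]$ and $F-G_T$. By Lemma A.2, $[x,d]_\pm=[w,e]_\pm+O_L(\sqrt h)$. Therefore

$$[\hat u,d]_\pm=[v-G_Tw/T,\,e]_\pm-T^{-1}(F-G_T)[w,e]_\pm+\big([u,d]_\pm-[v,e]_\pm\big)+O_*(\sqrt h/T).$$

The first term is $\mathcal G$-measurable, so $[\hat u,d]_\pm\in\mathcal G(r_T)$.

Lemma A.2(c) and (B.2) give $\hat J\in\mathcal G(\delta^2)$. Since $[\hat u,d]_\bullet=O_*(\delta)$, the product $[\hat u,d]_\bullet\hat J$ lies in $\mathcal G(r_T)$. By (B.4), $DS-[v,w]\in\mathcal G(r_T)$. Multiplying by $S^{-1}=M_T^{-1}+O_*(1/T)$ finishes the proof. ∎

**Proof of Corollary 3.1.** Since $|k_j|\ge(1-\lambda j^s)_+$ for $j\ge0$ and $\int_0^1(1-x^s)^2dx=2sa_s$, we have

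$$\nu_+\ge2sa_s\lambda^{-1/s}/T.\tag{B.6}$$

Assumption K gives $\lambda\asymp h^{-s}$, the lower bound coming from the support of $k$. So the right side of (3.2) is of exact order $\delta^2$.

For the lower bound, take (B.1) with $\beta=0$, $\operatorname{tr}V=\sigma^2$ and a single nonzero $\pi_j$. Choose $j$ to attain the supremum defining $\lambda$, and let $\pi_j$ be $Lj^{-s}$ times an isometry, which exists because $\dim\mathcal H\ge2\varphi$. Then $n_t\equiv0$, $b_-=0$, and $b_+$ is $L\lambda$ times an isometry. Theorem 3.1 gives (3.2).

Conversely, Lemma A.3 gives $\|b_+\|\le L\lambda+C\omega$ and $\|b_-\|\le C\omega$ throughout the class. Together with $\|A^\dagger\|\le1$, this gives equality when $\omega=o(h^{-s})$. ∎

### B.3 Proofs of the results in Section 4

**Proof of Corollary 4.1.** The function $x\mapsto2\kappa_+(L^2x^{-2s}+2sa_s\sigma^2x/T)$ has minimum $\rho_T$, attained at $x=h_*$. Apply (3.2) and (B.6) with $x=\lambda^{-1/s}$.

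For a symmetric window, $\nu_-=\nu_+-1/T$, so $\sigma^2$ is replaced by $\sigma^2(1+\kappa_-/\kappa_+)$. The result follows because $\rho_T$ is proportional to $(\sigma^2)^{2s/(2s+1)}$. ∎

**Proof of Theorem 4.1.** The window $k^*$ satisfies Assumption K with $h=h_*$, and

$$\lambda\le h_*^{-s},\qquad\omega\le C(\ell^{-1}h_*^{-s}+\ell^{-s-1})=o(h_*^{-s}),\qquad\nu_+\sim2sa_sh_*/T,\qquad\nu_-\le2\ell/T .$$

By Corollary 3.1, its maximal regret is at most $(1+o(1))\rho_T$. In view of (2.1), all assertions follow once we show that every estimator satisfies

$$\sup_{\mathcal P_s(L)}T^2\mathbb E\|\widehat\Pi-P\|_2^2\ge2\mu\sigma^2+(1-o(1))\rho_T,\tag{B.7}$$

with $o(1)$ not depending on the estimator. Projection onto a closed convex set containing $P$ does not increase the loss. We may therefore assume that $\widehat\Pi$ is self-adjoint with $\|\widehat\Pi\|_2\le\sqrt\varphi$.

*Step 1: the nuisance direction.* For $T^c\le h\le T^{1-c}$ and $j\ge0$, put

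$$p_j=(1-(j/h)^s)_+,\quad\bar p=\sum_jp_j,\quad\tau=\frac L{\sum_jj^sp_j},\quad f_t=\sum_jp_je_{t-j},\quad H=[f,w].$$

Then

$$\bar p\sim(2s+1)a_sh,\qquad\sum_jp_j^2\sim2sa_sh,\qquad\sum_jj^sp_j\sim a_sh^{s+1}.$$

For $0\le j\le h$, the arrays of $T^{-1}\sum_te_{t-j}w_t'$ and $[e,w]$ differ in $O(hT)$ entries, of which $O(h)$ are diagonal. By (A.3) and Lemmas A.1 and A.2(d),

$$H/\bar p-(I+J)\to_p0,\qquad(Th)^{-1}\sum_{t=0}^Tf_tf_t'\to_p2sa_sI.\tag{B.8}$$

For the rest of this proof take $h=h_*$. Then $\sigma^2\tau^{-2}\sim a_sTh$, and so

$$\Gamma:=\sum_{t=0}^Tf_tf_t'+\sigma^2\tau^{-2}I\quad\text{satisfies}\quad\Gamma/(T\bar p)\to_pI.\tag{B.9}$$

*Step 2: the Bayes risk.* Fix $T$ large enough that $\tau<1$, and fix $\sigma_1<\sigma$ and $\tau_1<\tau$. Let $\mathcal H_1\subset\mathcal H_0^\perp$ have dimension $m$ and projection $P_1$. In (B.1), let $V$ act as $\sigma_1^2/m$ times the identity on $\mathcal H_1$, and let $\pi_j=p_j\Theta$. Give $\beta,\Theta:\mathbb R^\varphi\to\mathcal H_1$ independent centered Gaussian entries, with variances $1/(mT)$ and $\tau_1^2/m$ respectively.

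Reveal all the $e_t$ to the statistician. The only informative part of the data is then the Gaussian regression

$$P_1X_t=\beta w_t+\Theta f_t+P_1v_t^\circ,\qquad t=0,\dots,T.$$

It has $m$ independent rows with a common design. Taking the Schur complement in the posterior precision and summing over rows, every estimator $\hat\beta$ satisfies

$$T^2\mathbb E\|\hat\beta-\beta\|_2^2\ge\mathcal B(\sigma_1,\tau_1):=\sigma_1^2\,\mathbb E\operatorname{tr}\Big\{M_T+\frac{\sigma_1^2}TI-H'\Big(\sum_tf_tf_t'+\frac{\sigma_1^2}{\tau_1^2}I\Big)^{-1}H\Big\}^{-1}.\tag{B.10}$$

The right side does not depend on $m$.

*Step 3: letting $m\to\infty$ with $T$ fixed.* We have $\beta^*\beta\to I/T$ and $\Theta^*\Theta\to\tau_1^2I$ in every $L^p$. By Lemma B.2, the prior probability of $\mathcal P_s(L)$ tends to one. Moreover

$$\|\widehat\Pi-P\|_2^2\ge2\|P_1\widehat\Pi\iota-P_1P\iota\|_2^2,\qquad P_1P\iota=\beta(I+\beta^*\beta)^{-1},\tag{B.11}$$

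and $P_1P\iota-\beta/(1+T^{-1})\to0$ in mean square. The loss is bounded by $4\varphi$, so the prior mass outside the class contributes nothing in the limit.

Apply (B.10) to $\hat\beta=(1+T^{-1})P_1\widehat\Pi\iota$. Let $m\to\infty$, and then let $\sigma_1\uparrow\sigma$ and $\tau_1\uparrow\tau$, using Fatou's lemma. This gives

$$\sup_{\mathcal P_s(L)}T^2\mathbb E\|\widehat\Pi-P\|_2^2\ge2(1+T^{-1})^{-2}\mathcal B(\sigma,\tau).$$

*Step 4: letting $T\to\infty$.* Put $\bar M=M_T+\sigma^2I/T$. For $0\le Z<\bar M$ we have $(\bar M-Z)^{-1}\ge\bar M^{-1}+\bar M^{-1}Z\bar M^{-1}$. Hence

$$\mathcal B(\sigma,\tau)\ge\sigma^2\,\mathbb E\operatorname{tr}\bar M^{-1}+\sigma^2\,\mathbb E\|\Gamma^{-1/2}H\bar M^{-1}\|_2^2 .$$

The first expectation is $\mu+O(1/T)$ by Lemma A.1. By (B.8), (B.9) and Fatou's lemma, the second is at least $(1-o(1))\kappa_+\bar p/T$. Since $2\sigma^2\kappa_+\bar p/T\sim\rho_T$, (B.7) follows. ∎

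**Proof of Theorem 4.2.** Let $k=k^*$, and let $k'$ be (4.1) with $h_*/2$ in place of $h_*$ and the same $\ell$. Let $\hat\lambda_\varphi$ be the $\varphi$th eigenvalue of $[X,X]$. Put

$$\alpha=(h_*/T)^{1/2}\asymp\delta,\qquad Y=\frac T\alpha(\widehat\Pi_k-\widehat\Pi_{k'}),\qquad\Lambda=1+\|[\Delta X,X]\|_2+T/\hat\lambda_\varphi .$$

Let $\chi(x)=\min\{1,(x-1)_+\}$. For constants $m_1,m_2$ chosen below, define

$$\psi=\frac Y{\|Y\|_2}\,\chi\Big(\frac{\|Y\|_2}{m_2}\Big)\Big\{1-\chi\Big(\frac\Lambda{m_1}\Big)\Big\},\qquad\widetilde\Pi=\widehat\Pi_k-\frac\alpha T\psi .$$

The variable $\psi$ is a Lipschitz function of $(Y,\Lambda)$, and $\|\psi\|_2\le1$.

We first describe $\Lambda$. We have $[\Delta X,X]=A[e,w]A^*+[\Delta\eta,w]A^*+[\Delta X,\eta]$, and Weyl's inequality gives $T/\hat\lambda_\varphi=\|A^{\dagger*}M^{-1}A^\dagger\|+O_*(1/T)$. By Lemma A.2(c), $\Lambda\in\mathcal G(r_T)$, and $\Lambda$ is $\mathcal E$-measurable up to $O_*(T^{-1/2})$. Outside a negligible event,

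$$C^{-1}\Lambda\le1+\|J\|+\|M^{-1}\|\le C\Lambda.\tag{B.12}$$

The term $G_T$ cancels in $Y$, so $Y\in\mathcal G(r_T/\alpha)$ by (B.3). Thus $\alpha\psi\in\mathcal G(r_T)$, and (A.2) gives $\mathbb E\langle\operatorname{sym}(G_TA^\dagger),\alpha\psi\rangle=O(r_T)$.

For both windows the lead part of $\Xi_0$ is $o(\alpha)$ in $L^2$. Write $Z(a)=\alpha^{-1}\sum_+a_j[v,e]_j$ and $\mathcal L(U)=\operatorname{sym}(UN_+A^\dagger)$. By (B.3) there are bounded deterministic operators $\theta_1,\theta_2$ such that $Y=\mathcal L(\theta_2-Z(k-k'))+o(1)$ in $L^2$ and

$$\mathcal R_T(\widetilde\Pi)=\mathcal R_T(\widehat\Pi_k)-2\alpha^2\mathbb E\langle\mathcal L(\theta_1-Z(k)),\psi\rangle+\alpha^2\mathbb E\|\psi\|_2^2+o(\alpha^2).\tag{B.13}$$

On $j\ge0$, write $k=\zeta(k-k')+k''$ with $k''$ orthogonal to $k-k'$. Since $k\ge k'\ge0$, the coefficient $\zeta$ has a positive limit. Given $\mathcal E$, the pair $(Z(k-k'),Z(k''))$ is centered Gaussian. Its covariance is $\Omega^{S.N}$ tensored with a $2\varphi\times2\varphi$ matrix, which by Lemma A.2(d) tends in every $L^p$ to $\operatorname{diag}(\gamma_1I,\gamma_2I)$ with $\gamma_1>0$.

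The pair can therefore be coupled, with $L^2$ error $o(1)$, to two Gaussian variables that are independent of each other and of $\mathcal E$. Since $\psi$ is bounded and Lipschitz, $\mathbb E\langle\mathcal L(Z(k'')),\psi\rangle\to0$. So the middle expectation in (B.13) is

$$\mathbb E\langle\zeta Y+\mathcal L(\theta_1-\zeta\theta_2),\psi\rangle+o(1).$$

Choose $m_1$ so that the event

$$E=\{C(1+\|J\|+\|M^{-1}\|)\le m_1,\ \|N_+\|\ge1/m_1\}$$

has probability at least $1/2$, with $C$ as in (B.12). Where $\psi\ne0$ we have $\|Y\|_2\ge m_2$ and $\Lambda\le2m_1$. By (B.12), the latter bounds $\mathcal L(\theta_1-\zeta\theta_2)$ by a constant times $m_1^2$. For $m_2$ large enough, the last inner product is thus at least $\|\psi\|_2^2$ outside a negligible event. Hence, uniformly,

$$\mathcal R_T(\widetilde\Pi)\le\mathcal R_T(\widehat\Pi_k)-\alpha^2\mathbb E\|\psi\|_2^2+o(\alpha^2).\tag{B.14}$$

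If $\operatorname{tr}\Omega^{S.N}\le\sigma^2/2$, Theorem 3.1 and Lemma A.3 already give $\mathcal R_T(\widehat\Pi_k)\le(1-c)\rho_T$.

Otherwise $\Omega^{S.N}$ has an eigenvalue of at least $\sigma^2/(2\dim\mathcal H)$. This is where finite dimensionality enters. On $E$, some unit linear functional of the Gaussian approximation to $Y$ then has conditional variance bounded away from zero. Whatever its mean, its absolute value exceeds $2m_2+1$ with probability bounded away from zero. Hence $\mathbb P(\|\psi\|_2=1)\ge c$. Since $\alpha^2\asymp\rho_T$ and $\mathcal R_T(\widehat\Pi_k)\le(1+o(1))\rho_T$, (B.14) proves the theorem. ∎

**Proof of Theorem 4.3.** We combine the Bayes decomposition with the two-point argument of Lepskii (1990) and Brown and Low (1996). We need only consider those $T$ for which $\mathcal R_T^L\le1$, and we may take $\widehat\Pi$ self-adjoint.

Use Step 1 of the proof of Theorem 4.1 with a bandwidth $h$ to be chosen. Use the model of Step 2 with $m=1$ and $\sigma_1^2=\sigma^2(1-1/T)$. Keep the prior $\beta\sim N(0,I/T)$, but fix $\Theta$ at either $\Theta_0=0$ or $\Theta_1=\tau(1,0,\dots,0)$. Let $\mathbb P_0,\mathbb P_1$ be the two joint laws of $(\beta,e,X)$. For $\|\beta\|\le1$, the two models lie in $\mathcal P_s(0)$ and $\mathcal P_s(L)$ respectively.

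Let $r=T^{-1/2}\log T$, so that $\|\beta\|>r$ is negligible. The map $\beta\mapsto\beta/(1+\|\beta\|^2)$ sends the ball of radius $r$ onto a ball, and its inverse has Lipschitz constant $1+O(r^2)$. Define $\hat\beta$ by projecting $P_1\widehat\Pi\iota$ onto the image ball and applying this inverse. By (B.11) and (2.1),

$$2T^2\mathbb E_0\|\hat\beta-\beta\|^2\le2\mu\sigma^2+\mathcal R_T^0+Cr^2,$$

and the same holds under $\mathbb P_1$ with $\mathcal R_T^L$.

Let $\beta_i$ be the posterior mean of $\beta$ given $(e,X)$ under $\mathbb P_i$, and put $\bar M=M_T+\sigma_1^2I/T$. Then

$$T^2\mathbb E_i\|\beta_i-\beta\|^2=\sigma_1^2\mathbb E\operatorname{tr}\bar M^{-1}=\mu\sigma^2+O(1/T),\qquad T(\beta_0-\beta_1)=\Theta_1H\bar M^{-1}.$$

With $Z=T(\hat\beta-\beta_0)$, subtracting the posterior variance leaves

$$2\mathbb E_0\|Z\|^2\le\mathcal R_T^0+Cr^2,\qquad2\mathbb E_1\|Z+\Theta_1H\bar M^{-1}\|^2\le\mathcal R_T^L+Cr^2.\tag{B.15}$$

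The first row of $N_+$ is almost surely nonzero, because the first diagonal entry of $I+J$ is $(W_1(1)^2+1)/2$. Also $\tau\bar p\asymp h^{-s}$. By (B.8), for large $T$ there is an event $E$, depending only on $(e_t)$ and of probability at least $3/4$, on which

$$\|\Theta_1H\bar M^{-1}\|\ge2c_1h^{-s},\qquad\sigma_1^{-2}\sum_t(\Theta_1f_t)^2\le CTh^{-2s-1}.$$

The constants do not depend on the sequence $h$. Given $(\beta,e)$, the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ has second moment $\exp\{\sigma_1^{-2}\sum_t(\Theta_1f_t)^2\}$ under $\mathbb P_0$.

Split $E$ according to whether $\|Z\|<c_1h^{-s}$. Bound the $\mathbb P_1$-probability of the first part by Markov's inequality. Bound that of the second by Cauchy–Schwarz and Markov's inequality under $\mathbb P_0$. With (B.15), this gives

$$\frac34\le Ch^{2s}(\mathcal R_T^L+Cr^2)+\Big\{C\exp(CTh^{-2s-1})\,h^{2s}(\mathcal R_T^0+Cr^2)\Big\}^{1/2}.$$

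For part 1, take $h=\epsilon T^{1/(2s+1)}$ with $\epsilon$ so small that the first term is at most $1/2$. Then $\mathcal R_T^0+Cr^2\ge cT^{-\gamma}$.

For part 2, take $h=\{T/(\epsilon\log T)\}^{1/(2s+1)}$. The exponential equals $T^{C\epsilon}$, so the second term tends to zero for small $\epsilon$. Then $\mathcal R_T^L+Cr^2\ge ch^{-2s}$.

Since $r^2=o(T^{-\gamma})$, both parts follow. ∎
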